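# The Price of Separable Lyapunov Functionals in Estimator-Based H∞ Control of Linear Multi-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Peet and Hua bound the $L_2$-gain of an estimator-based controller by adding a Lyapunov functional for the state to one for the estimation error. We show how far such a bound can be forced to lie from the optimal output-feedback gain $\gamma^*$. For any $K\ge1$ delays and any $n\in\{4,7,10,\dots\}$, we construct a plant with $n$ states on which the bound exceeds $Kn^2\gamma^*/12$, whatever the gains, weights and polynomial degree. If the state-feedback level is at most $2\gamma^*$, the bound is exponential in $Kn^2$. For delay-free plants with no feedthrough from disturbance to regulated output, we find the exact worst-case trade-off between the two halves of the design. It is given by a Chebyshev polynomial, and the worst-case ratio is asymptotic to $(3.0177\ldots)n$.

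## I. Introduction

Feedback laws for time-delay systems typically act on the history of the state, while sensors report only a few outputs. Convex methods exist for state feedback [2], for estimators that correct the history [3], [4], and more recently for static output feedback [5]. Wu, Peet and Hua [1] apply the feedback to the estimate and add the two Lyapunov functionals. This gives the gain bound $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$. Their examples come near the optimal gain, so one may hope that higher degrees, better weights or a joint choice of gains would always keep the bound near it.

Specifically, consider
$$
\begin{aligned}
\dot x(t)&=A_0x(t)+\sum_{i=1}^KA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
z(t)&=C_1x(t)+D_{12}u(t),\qquad y(t)=C_2x(t)+D_2w(t),
\end{aligned}\tag{1}
$$
where $x(t)\in\mathbb R^n$ and $0<\tau_1<\dots<\tau_K$. The feedback laws have the form
$$
\mathcal K\mathbf x=K_0x(t)+\sum_iK_{1i}x(t-\tau_i)+\sum_i\int_{-\tau_i}^0K_{2i}(\zeta)x(t+\zeta)\,d\zeta \tag{2}
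$$
with real gains and integrable kernels. Let $\gamma^*$ be the infimal $L_2$-gain from $w$ to $z$ over finite-dimensional stabilizing linear output-feedback controllers.

In this paper we define a class of *separated certificates*, which contains the certificate of [1], and prove three results.

1. For $n=4,7,10,\dots$ and any $K\ge1$ delays, there is a plant with $D_{12}=0$ and $D_2=0$, as in [1], on which every separated certificate exceeds $Kn^2\gamma^*/12$. A near-optimal state-feedback level makes the loss exponential (Theorem 6).
2. For $K=0$, the worst case over all plants (1) is determined exactly and is linear in $n$ (Theorem 8). Thus a single delay raises the worst-case loss from linear to at least quadratic.
3. For $K=0$, there are plants on which a near-optimal state feedback and an optimal estimator have an exponentially large *actual* gain (Corollary 9).

The first result concerns certified gains only. The extremal plants in the other two have $D_{12}=D_2=1$.

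It is classical that the optimal $H_\infty$ controller couples estimation and control [6]. Block-diagonal Lyapunov matrices are nevertheless common in observer-based design [7], and sufficient conditions for block-diagonal solutions of $H_\infty$ inequalities are given in [8]. Limitations of observer-based feedback for transient energy growth appear in [9]. We know of no earlier bound on the ratio studied here.

Several ingredients have precedents. Our plants use real poles and zeros that violate parity interlacing [10], and roots of high multiplicity created by delays [11]. Lemma 7 is a bounded-real relative of the additive and multiplicative norm bounds of Glover [12] and Green [13], and its proof uses a Riccati analogue of the cross Gramian [14]. Inequality (13) is in the spirit of Kaftal, Larson and Weiss [15].

### A. Notation

$\mathbb C_+$ is the open right half-plane. Signal norms are $L_2$ norms, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. $\mathbb A$ is the algebra of functions that are analytic in $\mathbb C_+$, real on the real axis and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Its rational elements form $RH_\infty$. The open-loop transfer functions from $(w,u)$ to $(z,y)$ are $G_{ij}$, and $\Delta(s)=sI-A_0-\sum_iA_ie^{-s\tau_i}$. For $a>1$ we write
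$$\nu=\operatorname{artanh}(1/a).$$

## II. Previous Work on Estimator-Based Control

### A. The sum of two functionals

Let $\mathbf x$ be the state with its history, $\mathbf e$ the estimation error, and $\mathcal B_2$ the input operator. As in [1, Eqn. (8)], the error does not depend on $u$, and the applied input is $u=\mathcal K\mathbf x+v$ with $v=\mathcal K\mathbf e$. The operator inequalities of [1] imply the following hypotheses.

**Theorem 1** ([1, Theorem 4 and its proof]). *Let $\mathcal P_1,\mathcal P_2$ be bounded and coercive, and set $\mathbf h=\mathcal P_1^{-1}\mathbf x$, $V_1=\langle\mathbf x,\mathbf h\rangle$ and $V_2=\langle\mathbf e,\mathcal P_2\mathbf e\rangle$. Suppose that, for some positive constants and all values of the variables,*
$$
\begin{aligned}
&\dot V_1\le\gamma_1|w|^2-\gamma_1^{-1}|z|^2-\epsilon_1\|\mathbf h\|^2+2\langle\mathcal B_2v,\mathbf h\rangle,\\
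&\dot V_2\le\gamma_2|w|^2-\epsilon_2\|\mathbf e\|^2,\\
&2\langle\mathcal B_2\mathcal K\mathbf e,\mathbf h\rangle\le\epsilon_1\|\mathbf h\|^2+r\epsilon_2\|\mathbf e\|^2 .
\end{aligned}\tag{3}
$$
*Then the closed-loop gain is at most $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$.*

### B. Standard facts

**(F1)** [6] Let $\dot x=Ax+B_1w+Bu$ and $|z|^2=|Cx|^2+|u|^2$, with $C^TC\succ0$. Suppose a stabilizing controller with access to $(x,w)$ has gain below 1. Then for each $\mu\in[0,1]$ the equation
$$A^TX+XA+X(\mu B_1B_1^T-BB^T)X+C^TC=0$$
has a solution $X_\mu\succ0$ for which $A+(\mu B_1B_1^T-BB^T)X_\mu$ is Hurwitz.

**(F2)** [16] If a symmetric matrix $\Psi$ is negative definite on $\ker U$ and on $\ker V$, then $\Psi+U^TZV+V^TZ^TU\prec0$ for some $Z$.

**(F3)** [17] A nonzero real function $\sum_\zeta\pi_\zeta(s)e^{-s\zeta}$, with polynomials $\pi_\zeta$ of degree below $\ell_\zeta$, has fewer than $\sum\ell_\zeta$ real zeros, counted with multiplicity.

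**(F4)** (Phragmén–Lindelöf) If $f$ is entire of exponential type at most $\tau$ and $|f(\mathrm i\omega)|\le C(1+|\omega|)^d$, then $|f(s)|\le2^dC(1+|s|)^de^{\tau|s|}$ for all $s$.

**(F5)** (Disc algebra) $RH_\infty$ is dense in $\mathbb A$. If $M,J\in\mathbb A$ have no common zero in $\overline{\mathbb C}_+\cup\{\infty\}$, then $MY+JX=1$ for some $X,Y\in\mathbb A$.

## III. Main Results

We first express the method of Theorem 1 in input-output terms and find an abstract obstruction. We then realize the obstruction in a multi-delay system. Finally we show that it is exact for systems without delay.

### A. Separated certificates

Let $\hat K(s)$ be the transfer function of (2). The law is *stabilizing* if $E=\det(\Delta-B_2\hat K)$ has no zero in $\overline{\mathbb C}_+$. Put $k_j=\hat K\Delta^{-1}B_j$. Under $u=\mathcal K\mathbf x+v$ we have $z=T_1w+T_2v$, where
$$T_2=G_{12}(I-k_2)^{-1},\qquad T_1=G_{11}+T_2k_1. \tag{4}$$

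An *estimator* is any stable causal linear time-invariant system that estimates $\mathcal K\mathbf x$ from $(u,y)$ with an error $v$ independent of $u$. This includes the history-correcting estimator of [1]. If $\Phi$ is its transfer function from $y$, then $v=T_3w$ with
$$T_3=\Phi G_{21}-k_1. \tag{5}$$
The closed-loop transfer function is $T_1+T_2T_3$.

**Definition.** A pair $(a,\beta)$ of nonnegative numbers is *certifiable* if there are a stabilizing law (2), an estimator and a matrix $W$ such that
$$
\|T_1w+T_2v\|^2\le a^2\|w\|^2+\|Wv\|^2\quad\text{for all }w,v\in L_2,\qquad\|WT_3\|_\infty\le\beta. \tag{6}
$$
We call (6) a *separated certificate*. It proves the gain bound $\sqrt{a^2+\beta^2}$, and $\Gamma$ denotes the infimum of these bounds for the given plant.

Suppose $u$ and $z$ are scalar and $T_2\not\equiv0$. Then we may take $W=\kappa>0$, and (6) becomes
$$|T_1|^2/a^2+|T_2|^2/\kappa^2\le1,\qquad\kappa|T_3|\le\beta\qquad\text{in }\mathbb C_+. \tag{7}$$

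**Lemma 2.**

*(a) Under the hypotheses of Theorem 1, $(\gamma_1,\sqrt{r\gamma_1\gamma_2})$ is certifiable. Hence the bound of [1] is at least $\Gamma$.*

*(b) Let $u$ be scalar, and let the state-feedback loop and the error dynamics be exponentially stable. Suppose quadratic functionals $V_1(\mathbf x)$ and $V_2(\mathbf e)$ satisfy $\dot V_1+\dot V_2\le\gamma^2|w|^2-|z|^2$ at every closed-loop state and every $w$. Then $\gamma\ge\Gamma/3$.*

*Proof.* (a) Choose $W$ with $|Wv|^2=\gamma_1\epsilon_1^{-1}\|\mathcal B_2v\|^2$. Maximizing over $\mathbf h$ in the first and third lines of (3) gives
$$\gamma_1\dot V_1\le\gamma_1^2|w|^2-|z|^2+|Wv|^2,\qquad|W\mathcal K\mathbf e|^2\le r\gamma_1\epsilon_2\|\mathbf e\|^2 .$$
Integrating these and the second line of (3) gives (6).

(b) Extend the inequality to complex states. Let $\mathbf e$ be the steady-state amplitude of the error for the input $w$ at frequency $\omega'$. Let $\mathbf x$ be the steady-state amplitude for the input $(w,\mathcal K\mathbf e)$ at frequency $\omega$. At this state the vector field is $(\mathrm i\omega\mathbf x,\mathrm i\omega'\mathbf e)$, so $\dot V_1=\dot V_2=0$. Therefore
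$$\|T_1(\mathrm i\omega)+T_2(\mathrm i\omega)T_3(\mathrm i\omega')\|\le\gamma\qquad\text{for all }\omega,\omega'.$$
Using $\mathbf e=0$ instead gives $\|T_1\|_\infty\le\gamma$. Since $u$ is scalar, it follows that $\|T_2\|_\infty\|T_3\|_\infty\le2\gamma$. Thus $W=\sqrt{3/2}\,\|T_2\|_\infty$ certifies $(\sqrt3\gamma,\sqrt6\gamma)$. ∎

We say that $(a,\beta)$ lies *below* a curve $\mathsf B$ if $a\le1$ or $\beta<\mathsf B(a)$. Our curves tend to infinity as $a\downarrow1$ and are continuous, and certifiability persists when $a$ or $\beta$ increases. To exclude a compact set of pairs below a curve, it therefore suffices to exclude finitely many such pairs with $a>1$.

### B. An abstract obstruction

Fix $m\ge1$. For $\Lambda>1$, let $\lambda_k=\Lambda^{2k}$ for $0\le k\le m$, and define
$$
\theta(s)=\prod_{k=1}^m(s-\lambda_k),\qquad
\phi(s)=\frac{s}{s+\Lambda^{-1}}\cdot\frac1{(1+\Lambda^{-2m-1}s)^m}\prod_{k=1}^m\frac{\Lambda^{2k-1}-s}{\Lambda^{2k-1}+s}.
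$$
Then $\|\phi\|_\infty<1$. The values $\phi_k=\phi(\lambda_k)$ have sign $(-1)^k$, and $|\phi_k|\to1$ as $\Lambda\to\infty$.

Call $(p,g)$ *admissible at level $a$* if $p$ is a real polynomial of degree at most $m$, $g$ is analytic in $\mathbb C_+$ and nonnegative on $(0,\infty)$, and
$$|pg|^2/a^2+|\theta g|^2\le1\ \text{ in }\mathbb C_+,\qquad p(\lambda_k)g(\lambda_k)=\phi_k\quad(1\le k\le m).$$
For such a pair, write
$$R(s)=\frac{p(s)}{\theta(s)}=R(\infty)+\sum_{k=1}^m\frac{c_k\lambda_k}{s-\lambda_k}. \tag{8}$$
The number $p(\lambda_k)$ has sign $(-1)^k$, and $\theta'(\lambda_k)$ has sign $(-1)^{m-k}$. So **all the $c_k$ have the same sign**, namely $(-1)^m$.

**Lemma 3.** *Fix $a>1$, and take admissible pairs along a sequence $\Lambda\to\infty$. If $R(0)\to a\sinh\alpha_0$ and $R(\infty)\to a\sinh\alpha_m$, then $|\alpha_m-\alpha_0|\ge2m\nu$.*

*Proof.* The $c_k$ have one sign and bounded sum $R(\infty)-R(0)$. Along a subsequence they all converge. Define
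$$R_k=a\sinh\alpha_k=\lim\,\bigl(R(0)+c_1+\dots+c_k\bigr).$$
The sequence $\alpha_k$ is monotone.

Fix $k\ge1$. By (8), $(\sigma-1)R(\lambda_k\sigma)\to R_k\sigma-R_{k-1}$ locally uniformly in $\mathbb C_+$. By the Schwarz lemma, $(\theta g)(\lambda_k\sigma)/(\sigma-1)$ is bounded by $1/|\sigma+1|$. Let $f$ be a subsequential limit of these functions. Admissibility gives
$$
|f(\sigma)|^2\bigl(|R_k\sigma-R_{k-1}|^2/a^2+|\sigma-1|^2\bigr)\le1,\qquad|R_k-R_{k-1}|\,|f(1)|=1 .
$$
On the imaginary axis the bracket equals $|\sigma\cosh\alpha_k+\cosh\alpha_{k-1}|^2$. Apply the maximum principle to the bounded function $(\sigma\cosh\alpha_k+\cosh\alpha_{k-1})f(\sigma)$ and evaluate at $\sigma=1$. This gives
$$a\,|\sinh\alpha_k-\sinh\alpha_{k-1}|\ge\cosh\alpha_k+\cosh\alpha_{k-1}.$$
Equivalently, $\tanh(|\alpha_k-\alpha_{k-1}|/2)\ge1/a$. Summing over $k$ proves the claim. ∎

### C. Expressing the obstruction as a multi-delay system

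Fix $K\ge1$, the delays, and an integer $\ell\ge1$. Set
$$n=3\ell+1,\qquad m=\ell+K\ell(\ell+1)/2\ \ge\ \max\{2,\,Kn^2/18\}. \tag{9}$$
Give the exponent $\zeta=0$ the weight $\ell_0=\ell$. For $1\le i\le K$ and $0\le j<\ell$, give the exponent $\zeta=\tau_i+j\tau_K$ the weight $\ell_\zeta=\ell-j$. These exponents are distinct, and their weights sum to $m$.

Let $\mathcal Q$ be the space of real functions $\sum\pi_\zeta(s)e^{-s\zeta}$ with $\deg\pi_\zeta<\ell_\zeta$. Define $\mathcal Q^+$ in the same way with $\deg\pi_\zeta\le\ell_\zeta$.

**Lemma 4.** *Let $b\in s^\ell+\mathcal Q$, $\chi\in s^{\ell+1}+\mathcal Q^+$ and $\eta,\delta>0$. Put*
$$M=\frac{\chi}{(s+1)^{\ell+1}},\qquad N=\frac b{(s+1)^{\ell+1}},\qquad P=\frac{\eta s}{(s+1)^2}.$$
*There is a plant (1) with $n$ states, scalar $y=z$, $D_{12}=0$ and $D_2=0$, such that*
$$My=Pw_1+N(u+\delta w_2),\qquad\det\Delta=(s+1)^nM, \tag{10}$$
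*and the second column of $B_1$ is $\delta B_2$.*

*Proof.* Let $q=1/(s+1)$. The function $1-M$ is a linear combination of the terms $q^{k+1}$ with $0\le k\le\ell$ and the terms $q^{j+k+1}e^{-s(\tau_i+j\tau_K)}$ with $0\le k\le\ell-j$. The same holds for $N-q$, with $k\ge1$.

Take as states $q^ky$ and $q^k(u+\delta w_2)$ for $1\le k\le\ell$, the state $\varsigma=qw_1$, and $\psi_0,\dots,\psi_{\ell-1}$. Set $y=\psi_0$, $\psi_\ell=0$, and
$$\dot\psi_j(t)=-\psi_j(t)+\psi_{j+1}(t-\tau_K)+f_j(t).$$
Feeding $q^ky$ or $q^k(u+\delta w_2)$ into $f_j$ with delay $\tau_i$ produces the term indexed by $(i,j,k)$. Feed the undelayed terms into $f_0$, together with $u+\delta w_2+\eta(w_1-\varsigma)$. This gives the first identity in (10). Every state is a first-order lag and every cycle between states passes through $\psi_0$. A Schur complement gives the second identity. ∎

We now choose $b$ and $\chi$, depending on $\Lambda$ and a small parameter $\rho>0$. By (F3), interpolation in $\mathcal Q$ at $m$ real nodes, repeated or not, is uniquely solvable. The solution depends continuously on the nodes and on the divided differences of the data.

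Let $b_\rho\in s^\ell+\mathcal Q$ vanish at $\rho\lambda_1,\dots,\rho\lambda_m$. As $\rho\to0$, it converges to a function $b_0$ with a zero at the origin. By (F3) this zero has order exactly $m$. Factor
$$N=J\Theta,\qquad\Theta(s)=(s+1)^{-m}\prod_{k=1}^m(s-\rho\lambda_k).$$
Then $J\to J_0$ in $\mathbb A$. This is immediate for $|s|\ge1$ and follows from the maximum principle for $|s|\le1$. Moreover $b_*:=J_0(0)\ne0$.

The Appendix constructs $\chi_0\in s^{\ell+1}+\mathcal Q^+$ that is $O(s^m)$ at the origin and has no other zero in $\overline{\mathbb C}_+$ in common with $b_0$. Put $\eta=\rho^{m-1}$, and choose $\chi_\rho\in\chi_0+\mathcal Q$ so that
$$M(\rho\lambda_k)=P(\rho\lambda_k)/\phi_k\qquad(1\le k\le m). \tag{11}$$
The data for $\chi_\rho-\chi_0$ are $O(\rho^m)$, so their divided differences of order below $m$ are $O(\rho)$. Hence $M\to M_0:=\chi_0/(s+1)^{\ell+1}$ in $\mathbb A$. Denote the plant of Lemma 4 by $\Sigma(\Lambda,\delta,\rho)$.

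**Lemma 5.** *For each $\Lambda$ there is $\delta>0$ such that $\Sigma(\Lambda,\delta,\rho)$ has $\gamma^*<1$ for all small $\rho$.*

*Proof.* The functions $M_0$ and $J_0$ have no common zero in $\overline{\mathbb C}_+\cup\{\infty\}$. By (F5) and perturbation, for small $\rho$ there are uniformly bounded $X^0,Y^0\in\mathbb A$ with $MY^0+JX^0=1$. Set
$$
Y=Y^0+JQ,\qquad Q(s)=\frac{q_\rho(s/\rho)}{b_*\rho^m},\qquad q_\rho(\sigma)=\frac{\phi(\sigma)}\sigma+\frac{\pi_\rho(\sigma)}{(1+\sigma)^{2m}} .
$$
Here $\pi_\rho$ is the polynomial of degree below $m$ that makes $MY=1$ at each $\rho\lambda_k$. By (11), this condition reads $q_\rho(\lambda_k)=\phi_k/\lambda_k+o(1)$, so $\pi_\rho\to0$.

Now $1-MY=J(X^0-MQ)$ vanishes at the points $\rho\lambda_k$, where $J\ne0$. Thus $X=(X^0-MQ)/\Theta$ belongs to $\mathbb A$, and $MY+NX=1$. The controller $u=-(X/Y)y$ gives
$$z=PYw_1+\delta NYw_2 .$$

We estimate both terms on the imaginary axis, writing $s=\rho\sigma$. First, $PY^0\to0$, and
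$$PJQ=\frac{J(\rho\sigma)}{b_*(1+\rho\sigma)^2}\,\sigma q_\rho(\sigma)$$
converges uniformly to $\phi(\sigma)$. Indeed, the first factor is bounded and tends to 1 locally uniformly, while $\sigma q_\rho\to\phi$ uniformly and $\phi(\infty)=0$. Second, $|\Theta Q|\le|\theta q_\rho|/|b_*|$, which is bounded because $q_\rho$ has relative degree above $m$. So $\|NY\|_\infty\le C$, with $C$ independent of $\rho$ and $\delta$. The gain is at most $\|\phi\|_\infty+C\delta+o(1)$, which is below 1 for small $\delta$ and $\rho$.

Finally, approximate $X,Y$ by $\tilde X,\tilde Y\in RH_\infty$ so closely that $U=M\tilde Y+N\tilde X$ is near 1. Since $\tilde Y(\infty)=U(\infty)\ne0$, the controller $-\tilde X/\tilde Y$ is proper. The closed-loop characteristic function is $U$ times a Hurwitz polynomial, so the loop is stable. Its transfer function has $\tilde Y/U$ in place of $Y$, and the gain stays below 1. ∎

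### D. Lemma 3 applied to multi-delay systems

**Theorem 6.** *Fix $K\ge1$ delays and let $n,m$ be as in (9). Let $\mathcal S$ be a compact set of pairs below the curve $\beta=a\sinh(m\nu)$. Then there is a plant (1) with these delays, $n$ states, scalar $u$ and $y=z$, $D_{12}=0$, $D_2=0$ and $\gamma^*<1$, for which no pair in $\mathcal S$ is certifiable.*

*In particular, there is such a plant on which*
$$\Gamma\ge\tfrac32m\ge Kn^2/12,$$
*and on which every certificate with $a\le2$ has $\beta>3^{m/2}-1$.*

*Proof.* Fix $a>1$ and $\beta<a\sinh(m\nu)$. By Lemma 3, for all large $\Lambda$ there is no admissible pair with $|R(0)|\le\beta$ and $|R(\infty)|\le\beta$. Fix such a $\Lambda$ and any $\delta>0$. Suppose that $(a,\beta)$ is certifiable for $\Sigma(\Lambda,\delta,\rho)$ along a sequence $\rho\to0$. We construct such an admissible pair, which is a contradiction. The feedback, the estimator and $\kappa$ may all depend on $\rho$.

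*Step 1: a disturbance that no estimator sees.* Let $F$ and $k_{11}$ be the first entries of $T_1$ and $k_1$. Put
$$D=M(1-k_2)=E/(s+1)^n,\qquad\Pi=FD .$$
By (4) and (10), $T_2=N/D$ and $\Pi=P(1-k_2)+Nk_{11}$. By Cramer's rule, $(s+1)^n\Pi$ is entire of exponential type at most $n\tau_K$.

The vector $d=(\delta N,-P)^T$ satisfies $G_{21}d=0$. Since $k_1=(k_{11},\delta k_2)$, Eqn. (5) gives $T_3d=-\delta(\Pi-P)$. Hence, by (7),
$$\kappa^2|\Pi-P|^2\le\beta^2\bigl(|N|^2+|P|^2/\delta^2\bigr)\qquad\text{on }\overline{\mathbb C}_+. \tag{12}$$

*Step 2: the delayed terms disappear in the limit.* With $s=\rho\sigma$, define
$$h_\rho(\sigma)=\kappa\rho^{-m}(s+1)^n\bigl(\Pi(s)-P(s)\bigr).$$
This function is entire of type at most $n\tau_K\rho$. By (12), it is at most $C(1+|\sigma|)^{m+n}$ on the imaginary axis, with $C$ independent of $\rho$. By (F4), Montel's theorem and Liouville's theorem, a subsequence converges locally uniformly to a real polynomial $h$.

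Since $\rho^{-m}N(\rho\sigma)\to b_*\theta(\sigma)$ and $\rho^{-m}P(\rho\sigma)\to\sigma$, Eqn. (12) gives
$$|h(\mathrm i\omega)|^2\le\beta^2\bigl(|b_*\theta(\mathrm i\omega)|^2+\omega^2/\delta^2\bigr).$$
Because $m\ge2$, we have $\deg h\le m$, and $|h/(b_*\theta)|\le\beta$ at both $0$ and $\infty$.

*Step 3: the weight is bounded.* The function $E$ is real and zero-free on $[0,\infty)$ and is asymptotic to $s^n$. So $D>0$ there. By (4) and (11), $F(\rho\lambda_k)=\phi_k$. Therefore
$$\Pi(\rho\lambda_1)=\phi_1D(\rho\lambda_1)<0<P(\rho\lambda_1),$$
which gives $\kappa\rho^{-m}P(\rho\lambda_1)\le|h_\rho(\lambda_1)|$. Thus $\kappa$ is bounded, and we may assume $\kappa\to\kappa_*$.

*Step 4: the admissible pair.* Put $p=(h+\kappa_*\sigma)/b_*$. Away from the nodes, $\kappa\Pi(\rho\sigma)/N(\rho\sigma)\to R=p/\theta$. By Step 2, $|R(0)|\le\beta$ and $|R(\infty)|\le\beta$.

By (7), along a further subsequence $F(\rho\sigma)$ and $T_2(\rho\sigma)/\kappa$ converge locally uniformly in $\mathbb C_+$. The second limit vanishes at the nodes, so it equals $\theta g$ with $g$ analytic. The first limit is then $pg$. Since $D>0$, we have $b_*g\ge0$ on $(0,\infty)$. After changing the signs of both $p$ and $g$ if necessary, $(p,g)$ is admissible. This is the contradiction.

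So the given pair is not certifiable once $\rho$ is small. For finitely many pairs, choose $\Lambda$ large, then $\delta$ from Lemma 5, then $\rho$ small. This proves the first assertion.

On the curve,
$$\sqrt{a^2+\beta^2}=a\cosh(m\nu)\ge a\cosh(m/a)\ge c_*m,\qquad c_*:=\min_{x>0}\frac{\cosh x}x=1.5088\ldots$$
At $a=2$ the curve has height $3^{m/2}-3^{-m/2}$. For the second assertion, let $\mathcal S$ be the quarter disc of radius $3m/2$ together with the point $(2,3^{m/2}-1)$. ∎

By Lemma 2, Theorem 6 applies to the LMIs of [1] at every polynomial degree. On the same plant, no quadratic functional $V_1(\mathbf x)+V_2(\mathbf e)$ proves a gain below $m/2$, even with a single joint dissipation inequality.

### E. The exact trade-off without delays

The upper bound rests on the following estimate.

**Lemma 7.** *Let $A\in\mathbb R^{n\times n}$ be Hurwitz and $a>1$. Suppose $P_+\succ0$ and a symmetric $P_-\preceq a^{-2}P_+$ both satisfy*
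$$A^TP+PA+PBB^TP+C^TC\preceq0,$$
*strictly in the case of $P_+$. Then $\|C(sI-A)^{-1}B\|_\infty\le\tanh(2n\nu)$.*

*Proof.* Fix $\omega$ and replace $A$ by $A-\mathrm i\omega I$. Multiply $B$ and $C$ by unit singular vectors to obtain a column $b$ and a row $c$ such that $f=-cA^{-1}b$ is the norm at this frequency. For $P=P_\pm$ we have
$$2\operatorname{Re}\,x^*P(Ax+bu)\le|u|^2-|cx|^2 .$$
This is strict for $P_+$ when $x\ne0$, so $0\le f<1$.

Consider the system
$$\dot x=Ax+bc\,p,\qquad\dot p=-Ap-bc\,x .$$
Along nonzero solutions, $x^*P_+x-p^*P_+p$ strictly decreases. So the system has no imaginary eigenvalue. Exchanging $x$ and $p$ reverses time, so its stable subspace has dimension $n$.

The form $x^*P_-x-p^*P_+p$ is nonincreasing, and hence nonnegative on that subspace. There $p^*P_+p\le a^{-2}x^*P_+x$. The subspace is therefore a graph $p=\mathcal Xx$, where $\mathcal X$ has spectral radius at most $1/a$. Invariance means $A\mathcal X+\mathcal XA+bc+\mathcal Xbc\mathcal X=0$, which is equivalent to
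$$(I+\mathcal X)(A+bc)(I+\mathcal X)=(I-\mathcal X)(A-bc)(I-\mathcal X).$$
Since $\det(A\pm bc)=(1\mp f)\det A$, taking determinants gives
$$\frac{1+f}{1-f}=\left|\frac{\det(I+\mathcal X)}{\det(I-\mathcal X)}\right|^2\le\Bigl(\frac{a+1}{a-1}\Bigr)^{2n}=e^{4n\nu}.$$
Thus $f\le\tanh(2n\nu)$. ∎

Define
$$\beta_n(a)=\cosh(2n\nu)+a\sinh(2n\nu)=\frac{\sinh((2n+1)\nu)}{\sinh\nu}.$$
This is the Chebyshev polynomial $U_{2n}$ evaluated at $a/\sqrt{a^2-1}$.

**Theorem 8.** *Consider plants (1) with $K=0$ and $n\ge1$ states.*

*(i) If $\gamma^*<1$, then $(a,\beta_n(a))$ is certifiable for every $a>1$, using a Luenberger observer.*

*(ii) For every compact set of pairs below $\beta_n$, there is a plant with scalar signals, $D_{12}=D_2=1$ and $0<\gamma^*<1$ for which none of them is certifiable.*

*Consequently, over plants with $0<\gamma^*<\infty$,*
$$\sup\frac\Gamma{\gamma^*}=\min_{a>1}\sqrt{a^2+\beta_n(a)^2}\ \sim\ 2c_*n\qquad(n\to\infty).$$

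*Proof of (i).* Fix a stabilizing controller with gain below 1. Append $\epsilon x$ and $\epsilon u$ to $z$, with $\epsilon$ small enough that the gain stays below 1. It suffices to certify this larger output.

A substitution $u=Fx+W^{-1}\tilde u$ brings the plant to the form in (F1), with input $\tilde u$. Put $\mu=a^{-2}$ and $X=X_\mu$. We first show that
$$X-X_0\preceq\mu X. \tag{13}$$
The matrix $R_\mu=X_\mu^{-1}$ is a zero of
$$\mathcal R(R,\mu)=AR+RA^T+RC^TCR+\mu B_1B_1^T-BB^T .$$
This map is jointly convex, so $R'=(1-\mu)R_0+\mu R_1$ satisfies $\mathcal R(R',\mu)\preceq0$. The matrix $\tilde A=-(A+R_\mu C^TC)$ is similar to the transpose of the Hurwitz matrix in (F1). Subtracting the two relations gives
$$\tilde A(R_\mu-R')+(R_\mu-R')\tilde A^T\preceq0 .$$
Hence $R_\mu\succeq R'\succeq(1-\mu)R_0$, which is (13).

Let $A_K=A-BB^TX$. The expression
$$A_K^TP+PA_K+PBB^TP+\mu XB_1B_1^TX$$
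equals $-C^TC$ at $P=X$ and equals $0$ at $P=X-X_0$. So $A_K$ is Hurwitz, and (13) and Lemma 7 give
$$\|a^{-1}B_1^TX(sI-A_K)^{-1}B\|_\infty\le\tanh(2n\nu). \tag{14}$$

Take $K_0=F-W^{-1}B^TX$. Put $\tilde v=W(u-K_0x)$ and $\tilde w=aw-a^{-1}B_1^TXx$. Completing squares gives
$$\tfrac d{dt}\,x^TXx+|z|^2+|\tilde w|^2=a^2|w|^2+|\tilde v|^2 .$$
Thus $\mathcal U:(aw,\tilde v)\mapsto(z,\tilde w)$ is an $L_2$ isometry. This proves the first inequality in (6).

For $\tilde v\ne0$, write $\mathcal U(0,\tilde v)=(z_2,\tilde w_2)$ with $\|\tilde w_2\|=\|\tilde v\|\sin\varphi$ and $0\le\varphi\le\pi/2$. By (14), $\sin\varphi\le\tanh(2n\nu)$. The unit vector $(z_2/\|z_2\|,0)$ has inner product $\|\tilde v\|\cos\varphi$ with $\mathcal U(0,\tilde v)$. The vector $\mathcal U(aw,0)$ is orthogonal to $\mathcal U(0,\tilde v)$. By Bessel's inequality, its inner product with the same unit vector has modulus at most $a\|w\|\sin\varphi$. Therefore $\|z\|\ge\|\tilde v\|\cos\varphi-a\|w\|\sin\varphi$, and so
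$$\|\tilde v\|\le\cosh(2n\nu)\|z\|+a\sinh(2n\nu)\|w\| .$$
In the closed loop fixed at the outset, the gain from $w$ to $W(u-K_0x)$ is thus below $\beta_n(a)$.

Apply the bounded real lemma to that map, and let $P_e\succ0$ be the plant block of its Lyapunov matrix. When the controller state and $y$ vanish, so do $u$ and the derivative of the controller state. Hence
$$2x^TP_e(A_0x+B_1w)+|WK_0x|^2-\beta_n(a)^2|w|^2<0$$
for all nonzero $(x,w)$ with $C_2x+D_2w=0$. This form is also negative definite on $\{x=0\}$. By (F2), adding $2x^TZ(C_2x+D_2w)$ makes it negative definite for some $Z$. For $L=P_e^{-1}Z$, the error dynamics
$$\dot e=(A_0+LC_2)e-(B_1+LD_2)w$$
are then stable, and $\|WT_3\|_\infty<\beta_n(a)$.

*Proof of (ii).* Use Section III-B with $m=n$, and consider
$$
\dot x_k=\lambda_kx_k+z-\phi_kw\quad(1\le k\le n),\qquad z=u+c_0x_1,\qquad c_0=\frac{\phi_0(1-\lambda_1)}{\phi_0-\phi_1}.
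$$
The pair $(A_0,B_2)$ is controllable. The eigenvalues of $A_0$ are $\lambda_1+c_0\sim\lambda_1/2$ and $\lambda_2,\dots,\lambda_n$. Its left eigenvectors tend to the coordinate vectors as $\Lambda\to\infty$. So $(A_0,B_1)$ is also controllable for large $\Lambda$. By pole placement, choose $y=C_2x+w$ so that
$$G_{21}=(s-1)(s+1)^{n-1}/\det(sI-A_0).$$
There is no cancellation, so $(C_2,A_0)$ is observable. The choice of $c_0$ gives $G_{11}(1)=\phi_0$.

For every stabilizing gain, $T_2=\theta/E$, and $T_1$ is strictly proper with $T_1(\lambda_k)=\phi_k$ for $k\ge1$. By (5), every estimator has $T_3(1)=-k_1(1)$. Conversely, every $T_3\in RH_\infty$ with this value is attained. To see this, add a stably filtered innovation to the output of a Luenberger observer. The transfer function from $w$ to the innovation is biproper, and its only zero in $\overline{\mathbb C}_+$ is a simple zero at 1.

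By (4), the function $T_3=(\phi-T_1)/T_2\in RH_\infty$ has the required value. It gives the closed loop $\phi$, so $\gamma^*<1$. Every stable closed loop takes the value $\phi_1$ at $\lambda_1$, so $\gamma^*>0$.

Now suppose $(a,\beta)$, with $a>1$, is certifiable along a sequence $\Lambda\to\infty$. Then $p=\kappa ET_1$ and $g=1/(\kappa E)$ are admissible, and $R(\infty)=0$. By (4),
$$\kappa k_1(1)=R(1)-\frac{\phi_0}{\theta(1)g(1)} .$$
By (8), $R(1)$ has sign $(-1)^{n+1}$ and $|R(1)|\ge|R(0)|$. The second term, including its minus sign, also has sign $(-1)^{n+1}$. Admissibility gives $|\theta g|^{-2}\ge1+|R|^2/a^2$. Therefore
$$\beta\ge|R(0)|+\phi_0\sqrt{1+R(0)^2/a^2}.$$
So $R(0)$ is bounded, and Lemma 3 gives $\liminf|R(0)|\ge a\sinh(2n\nu)$. Hence $\beta\ge\beta_n(a)$. Each pair below the curve is thus excluded for all large $\Lambda$, which proves (ii).

Rescaling $z$ gives the formula for the supremum. Finally,
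$$a^2+\beta_n(a)^2=1+\frac{\cosh^2((2n+1)\nu)}{\sinh^2\nu},$$
and the substitution $x=(2n+1)\nu$ gives the asymptotics. ∎

## IV. Examples

### A. Example 1: the size of the loss

Table I evaluates Theorem 6. Each entry in the last two columns is a lower bound on the ratio of the bound of [1] to $\gamma^*$, for a suitable plant.

| $n$ | $K$ | $m$ | any $\gamma_1$ | $\gamma_1\le2\gamma^*$ |
|---|---|---|---|---|
| 4 | 5 | 6 | 9 | 26 |
| 7 | 2 | 8 | 12 | 80 |
| 10 | 3 | 21 | 31.5 | $10^5$ |
| 10 | 5 | 33 | 49.5 | $7\times10^7$ |

*Table I. Lower bounds from Theorem 6.*

These plants have widely separated time scales. They describe the worst case and do not conflict with the numerical results of [1].

### B. Example 2: first-order plants

For $K=0$ and $n=1$, Theorem 8 gives $\beta_1(a)=(3a^2+1)/(a^2-1)$. The minimum is attained at $a^2=3+2\sqrt3$, so the worst-case ratio is exactly $(1+\sqrt3)^{3/2}\approx4.52$.

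### C. Example 3: the actual closed-loop gain

If the estimator is optimized separately, the loss can occur in the closed loop itself.

**Corollary 9.** *For each $n\ge1$ there is a delay-free plant with $n$ states, $D_{12}=D_2=1$ and $\gamma^*<1$ that has the following property. Fix any stabilizing gain with $\|T_1\|_\infty\le\sqrt2$. Along any sequence of estimators for which $\|T_3\|_\infty$ tends to its infimum,*
$$\liminf\|T_1+T_2T_3\|_\infty>3^n-\sqrt2 .$$

*Proof.* We have $\beta_n(2)=(3^{n+1}-3^{-n})/2>\sqrt2\cdot3^n$. Take a plant from the proof of Theorem 8(ii) for which $(2,\sqrt2\cdot3^n)$ is not certifiable. Gains with $\|T_1\|_\infty\le\sqrt2$ exist by Theorem 8(i).

Every estimator has $T_3(1)=c:=-k_1(1)$, and $T_3\equiv c$ is attained. So the infimum is $|c|$. By Montel's theorem and the maximum principle, any minimizing sequence converges locally uniformly to $c$.

Let $\gamma$ be the lower limit in the statement, and assume it is finite. Then $\|T_1+cT_2\|_\infty\le\gamma$, so $|c|\,\|T_2\|_\infty\le\sqrt2+\gamma$. The choices $T_3\equiv c$ and $W=\sqrt2\|T_2\|_\infty$ certify $(2,\sqrt2(\sqrt2+\gamma))$. Hence $\sqrt2+\gamma>3^n$. ∎

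## V. Conclusion

We have shown that adding a state functional to an error functional does not give a constant-factor approximation of the optimal $H_\infty$ gain. For delay-free plants (1), the worst-case loss of separated certificates is known exactly and is linear in the order. With $K$ delays it is at least of order $Kn^2$, and it is exponential when the state-feedback level is kept near the optimum. A constant-factor guarantee from a quadratic functional would need cross terms between state and error, or a different controller structure. We have not proved an upper bound for plants with delays, and whether $Kn^2$ is the exact order remains open.

## Appendix

In this appendix we construct $\chi_0$. Let
$$\mathcal V=\{f\in\mathcal Q^+:f(s)=O(s^m)\text{ at }0\}.$$
We claim that for each complex $\lambda\ne0$, some $f\in\mathcal V$ has $f(\lambda)\ne0$.

Otherwise there are complex numbers $\pi_j$ with $f(\lambda)=\sum_{j<m}\pi_jf^{(j)}(0)$ for all $f\in\mathcal Q^+$. Put $\pi(\tau)=\sum_{j<m}\pi_j(-\tau)^j$. Applying the identity to $s^ie^{-s\zeta}$ for $i\le\ell_\zeta$ shows that $e^{-\lambda\tau}-\pi(\tau)$ vanishes to order $\ell_\zeta+1$ at each $\tau=\zeta$. Applying $d/d\tau+\lambda$ then shows that $\pi'+\lambda\pi$ has $\sum\ell_\zeta=m$ zeros. Its degree is below $m$, so it vanishes identically, and $\pi=0$. But $e^{-\lambda\tau}$ has no zeros. This proves the claim.

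Since $b_0/s^\ell\to1$ at infinity in $\overline{\mathbb C}_+$, the function $b_0$ has finitely many zeros there. A real vector space is not a finite union of proper subspaces, so some $f\in\mathcal V$ is nonzero at all of these zeros except the origin. Then $\chi_0=sb_0+f$ has the required properties.
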